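# A Short Proof of Strong Consistency in Estimating the Number of Significant Canonical Coordinates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Seghouane and Shokouhi estimate the number of nonzero canonical correlations with a criterion built from the smallest squared sample canonical correlations. Their main result is that the estimate is strongly consistent when the penalty factor satisfies $c_n/n\to0$ and $c_n/\log\log n\to\infty$. We give a short, self-contained proof under exactly these penalty conditions. It applies to independent, identically distributed, zero-mean pairs $(x,y)$ of fixed dimensions, real or complex, with finite positive definite marginal covariances and $E[\|x\|^2\|y\|^2]<\infty$. This includes the original Gaussian setting. The proof uses no limiting distribution and no expansion of singular vectors or matrix square roots. It does not quote the law of the iterated logarithm: the bound needed is derived in a few lines from $e^t\ge1+t$. The only limit theorems invoked are the strong law of large numbers and the first Borel–Cantelli lemma.

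**INDEX TERMS** Canonical correlation analysis, model selection, rank estimation, strong consistency.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors through pairs of maximally correlated coordinates [1]. In a two-channel system, the number of pairs with nonzero correlation counts the components shared by the channels. This number usually has to be estimated from data.

A common approach is to minimize a goodness-of-fit term plus a penalty. For CCA, criteria of Akaike, Schwarz and Mallows type are studied in [2], [3]. Seghouane and Shokouhi [4] take the sum of the smallest squared sample canonical correlations as the fit term. Their main result [4, Proposition 4] asserts almost sure recovery of the true order whenever the penalty factor grows faster than $\log\log n$ and more slowly than $n$.

Penalty conditions of this kind go back to Hannan and Quinn [5], and were used for source enumeration by Zhao, Krishnaiah and Bai [6]. The closest results on matrix rank are those of Cragg and Donald [7] and Ratsimalahelo [8]. A recent analogue for factor analysis is [9]. The usual proofs take the law of the iterated logarithm (LIL) as an input. In [4], the required almost sure bound on the fit term is itself assumed, by appeal to that law. The preceding propositions of [4] concern convergence in probability and in distribution, and do not supply it.

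The purpose of this study is to give a complete proof that is short even when the iterated-logarithm estimate is included. Two observations make this possible. First, the sample coherence matrix can be compared with a matrix that has the same whitening factors and exactly the true rank. The whitening errors then drop out. Second, the penalty absorbs any constant, so a crude iterated-logarithm bound suffices, and this bound has a very short proof. The individual devices are known and are credited in Section IV-A. Our contribution is to reduce the theorem to them in their simplest form.

Section II fixes the setting. Section III states two elementary propositions and the consistency theorem. Section IV compares the proof with earlier ones and applies it to deterministic sources, and Section V concludes. The whole proof of the theorem is in Appendices A–C.

## II. BACKGROUND

### A. CCA AND CANONICAL COORDINATES

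Let $(x_i,y_i)$, $i\ge1$, be independent copies of a zero-mean pair $(x,y)$ of real or complex vectors. Their dimensions $p$ and $q$ are fixed, and $s=\min(p,q)$. Write $\Sigma_{xx}=E[xx^H]$, $\Sigma_{yy}=E[yy^H]$ and $\Sigma_{xy}=E[xy^H]$, where $^H$ is the conjugate transpose. We assume that

$$\Sigma_{xx},\ \Sigma_{yy}\ \text{are finite and positive definite},\qquad E\left[\|x\|^2\|y\|^2\right]<\infty. \tag{1}$$

The Gaussian model of [4] satisfies (1).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_m(A)$ is the $m$th largest singular value of $A$. The coherence matrix and the canonical correlations are

$$C=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2},\qquad k_m=\sigma_m(C).$$

We use the positive definite square root, which is a continuous function of the matrix. Other choices of root give the same singular values. The order to be estimated is $r=\operatorname{rank}C=\operatorname{rank}\Sigma_{xy}$, so that $k_m>0$ exactly when $m\le r$.

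### B. ESTIMATION OF DIMENSIONALITY FOR CCA

Let $S_{xy}=n^{-1}\sum_{i\le n}x_iy_i^H$, and define $S_{xx}$ and $S_{yy}$ in the same way. Put

$$\hat C=S_{xx}^{-1/2}S_{xy}S_{yy}^{-1/2},\qquad \hat k_m=\sigma_m(\hat C).$$

Dividing by $n-1$ instead of $n$, as in [4], leaves $\hat C$ unchanged. The criterion of [4] is

$$IC(m)=n\sum_{i=m+1}^{s}\hat k_i^2-c_n(p-m)(q-m),\qquad 0\le m\le s. \tag{2}$$

Let $m_n$ be any minimizer of (2), chosen arbitrarily if $S_{xx}$ or $S_{yy}$ is singular. In almost sure (a.s.) statements, the constant in $O(\cdot)$ may depend on the realization.

## III. PROPOSED PROOF

We begin with Weyl's classical inequality [10].

**Proposition 1:** *For $p\times q$ matrices $A$, $B$ and $1\le m\le s$,*

$$|\sigma_m(A)-\sigma_m(B)|\le\|A-B\|.$$

Its proof, a dimension count, is recalled in Appendix A. We will use it with $A=\hat C$ and two choices of $B$. The choice $B=C$ handles the nonzero canonical correlations. For the others we take

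$$\tilde C=S_{xx}^{-1/2}\,\Sigma_{xy}\,S_{yy}^{-1/2}. \tag{3}$$

This matrix has rank $r$ however inaccurate $S_{xx}$ and $S_{yy}$ may be, provided they are invertible. Only the error in $S_{xy}$ then needs a rate. The entries of that error are ordinary sample means, to which the next result applies.

**Proposition 2:** *Let $w_1,w_2,\dots$ be independent real random variables with zero means and finite variances. Put*

$$T_n=\sum_{i\le n}w_i,\qquad V_n=\sum_{i\le n}\left(w_i^2+E[w_i^2]\right).$$

*If $V_n=O(n)$ a.s., then $T_n^2=O(n\log\log n)$ a.s.*

The proof is in Appendix B. For identically distributed variables, the hypothesis on $V_n$ holds by the strong law of large numbers. We can now state the main result.

**Proposition 3:** *Let the pairs $(x_i,y_i)$ be independent and identically distributed, with zero mean, and satisfy (1). Suppose that*

$$\frac{c_n}{n}\to0,\qquad \frac{c_n}{\log\log n}\to\infty. \tag{4}$$

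*Then, almost surely, for all sufficiently large $n$,*

$$IC(0)>\dots>IC(r)<\dots<IC(s). \tag{5}$$

*In particular, $m_n\to r$ a.s.*

The proof is in Appendix C. The cases $r=0$ and $r=s$ are included, with one side of (5) empty. Repeated canonical correlations are allowed. By (5), the minimization may be restricted to any set of orders containing $r$, such as the range $1\le m\le s$ used in [4] when $r\ge1$. Proposition 3 therefore contains [4, Proposition 4] in full.

## IV. COMPARISON AND APPLICATION

### A. RELATION TO EARLIER PROOFS

The shortest complete argument that we know how to extract from earlier work follows the pattern of [6], [8]. One applies the Hartman–Wintner LIL [11] to the sample covariances. One then carries the rate through the inverse square roots to $\hat C$, and from there to its singular values. The minimum-distance viewpoint of [7] can be used to avoid the square roots, but the LIL remains an input. Table 1 shows what is removed here.

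**TABLE 1.** Ingredients of the consistency arguments.

| Ingredient | Development in [4] | Usual route | This study |
|---|---|---|---|
| Limit law of $\hat C$ and perturbation of singular vectors | developed | not needed | not needed |
| Error rates for $S_{xx}^{-1/2}$ and $S_{yy}^{-1/2}$ | used | used | not needed |
| Iterated-logarithm bound | assumed for the fit term | quoted from [11] | proved in Appendix B |

The last row holds the real difficulty. When $p=q=1$ and $r=0$, consistency implies that $(\sum_{i\le n}x_iy_i)^2=O(nc_n)$ a.s. for real data and every sequence satisfying (4). A proof that quotes the LIL therefore quotes the hard part of the theorem. Appendix B proves that part directly. It needs no truncation, no lower bound and no sharp constant.

The devices we use have the following sources.

- Reading a rank criterion as a threshold rule, and applying Weyl's inequality against a matrix of the true rank, is the method of Bunea, She and Wegkamp [12] for reduced-rank regression. The use of (3) also parallels bounding a minimum-distance statistic, such as that of [7], by its value at the true matrix.
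- The maximal inequality in Appendix B is due to Ville [13]. Applying it with one parameter per geometric time scale goes back to Darling and Robbins [14]. A general treatment is given by Howard *et al.* [15].
- Exponential weights containing both $w_i^2$ and $E[w_i^2]$ appear, with better constants, in the work of Bercu and Touati [16] and Delyon [17]. We give up those constants in exchange for a one-line algebraic verification.

### B. TWO CHANNELS WITH DETERMINISTIC SOURCES

The example behind Figure 1 of [4] has sinusoidal sources, so its observations are not identically distributed. The same proof covers such data. Consider

$$x_i=W_xz_i+e_i,\qquad y_i=W_yz_i+f_i, \tag{6}$$

where $W_x$ and $W_y$ are fixed $p\times r$ and $q\times r$ matrices of rank $r$.

**Corollary 1:** *In (6), let $(z_i)$ be a bounded deterministic sequence such that $P_n=n^{-1}\sum_{i\le n}z_iz_i^H$ converges to a positive definite matrix $P$. Let $(e_i)$ and $(f_i)$ be mutually independent sequences. Suppose each consists of independent, identically distributed, zero-mean vectors, with finite positive definite covariances $R_e$ and $R_f$, respectively. Then (4) implies $m_n\to r$ a.s.*

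The proof is in Appendix D. No rate is required for $P_n\to P$, so $\hat C$ need not converge at the rate on which the usual route relies. Sinusoids with distinct frequencies in $(0,\pi)$ satisfy the hypothesis on $(z_i)$.

## V. CONCLUSION

We have proved strong consistency of the criterion of [4] under its original penalty conditions, for independent, identically distributed, zero-mean data of fixed dimensions satisfying (1). The argument consists of a dimension count, one exponential estimate for a random walk, and the signs of the successive differences of the criterion.

## APPENDIX A
## PROOF OF PROPOSITION 1: SINGULAR VALUES

*Proof:* The first $m$ right singular vectors of $A$ span a space of dimension $m$. This space contains a unit vector $v$ orthogonal to the first $m-1$ right singular vectors of $B$. Then $\|Av\|\ge\sigma_m(A)$ and $\|Bv\|\le\sigma_m(B)$, so

$$\sigma_m(A)-\sigma_m(B)\le\|Av\|-\|Bv\|\le\|A-B\|.$$

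Now exchange $A$ and $B$. ■

## APPENDIX B
## PROOF OF PROPOSITION 2: THE RANDOM WALK BOUND

*Proof:* For real $u$ we have $e^{u^2-u}\ge1-u+u^2>0$ and $(1-u+u^2)(1+u+u^2)=1+u^2+u^4\ge1$. Hence

$$e^{u-u^2}\le1+u+u^2.$$

Fix $\lambda>0$. The independent positive variables $Z_i=\exp(\lambda w_i-\lambda^2w_i^2-\lambda^2E[w_i^2])$ therefore satisfy

$$E[Z_i]\le\left(1+\lambda^2E[w_i^2]\right)e^{-\lambda^2E[w_i^2]}\le1.$$

Put $M_0=1$ and $M_n=Z_1\cdots Z_n=\exp(\lambda T_n-\lambda^2V_n)$. For $a>1$, let $\tau$ be the first $n$ with $M_n>a$, and write $\tau\wedge n=\min(\tau,n)$. By independence,

$$E\left[M_{\tau\wedge n}-M_{\tau\wedge(n-1)}\right]=E\left[\mathbf 1_{\{\tau\ge n\}}M_{n-1}\right]\left(E[Z_n]-1\right)\le0.$$

Thus $a\Pr(\tau\le n)\le E[M_{\tau\wedge n}]\le1$ for every $n$, which gives

$$\Pr\left(\lambda T_n-\lambda^2V_n>\log a\ \text{ for some }n\right)\le1/a. \tag{7}$$

For $j\ge2$, apply (7) with $a=j^2$ and $\lambda=\sqrt{2^{-j}\log j}$. Since $\sum j^{-2}<\infty$, the Borel–Cantelli lemma shows that a.s., for all sufficiently large $j$ and all $n$,

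$$T_n\le\lambda V_n+\frac{2\log j}{\lambda}=\left(2^{-j}V_n+2\right)\sqrt{2^j\log j}.$$

Choose $j=\lceil\log_2n\rceil$, so that $n\le2^j<2n$. The right-hand side is then $O(\sqrt{n\log\log n})$. The same argument applies to $-T_n$. ■

## APPENDIX C
## PROOF OF PROPOSITION 3: CONSISTENCY OF THE CRITERION

*Proof:* By (1), the real and imaginary parts of each entry of $x_iy_i^H-\Sigma_{xy}$ form independent, identically distributed sequences with zero mean and finite variance. The strong law and Proposition 2 give, almost surely,

$$S_{xx}\to\Sigma_{xx},\qquad S_{yy}\to\Sigma_{yy},\qquad n\|S_{xy}-\Sigma_{xy}\|^2=O(\log\log n). \tag{8}$$

Fix a realization satisfying (8). For large $n$, the matrices $S_{xx}^{-1/2}$ and $S_{yy}^{-1/2}$ exist and are bounded, and $\hat C\to C$. From (2), for $1\le m\le s$,

$$IC(m-1)-IC(m)=n\hat k_m^2-c_n(p+q-2m+1), \tag{9}$$

and $p+q-2m+1\ge1$.

If $m\le r$, Proposition 1 gives $\hat k_m\to k_m>0$. Since $c_n=o(n)$, the difference (9) is eventually positive.

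If $m>r$, the matrix (3) has $\sigma_m(\tilde C)=0$. Proposition 1 and (8) give

$$n\hat k_m^2\le n\|\hat C-\tilde C\|^2=n\left\|S_{xx}^{-1/2}(S_{xy}-\Sigma_{xy})S_{yy}^{-1/2}\right\|^2=O(\log\log n).$$

Since $c_n/\log\log n\to\infty$, the difference (9) is eventually negative.

There are finitely many values of $m$, so (5) follows. ■

## APPENDIX D
## PROOF OF COROLLARY 1: DETERMINISTIC SOURCES

*Proof:* The matrix $B_n=W_xP_nW_y^H$ has rank at most $r$, and

$$n(S_{xy}-B_n)=\sum_{i\le n}\left(W_xz_if_i^H+e_iz_i^HW_y^H+e_if_i^H\right).$$

The summands are independent and have zero mean. The squared moduli of their entries are at most a constant times $(1+\|e_i\|^2)(1+\|f_i\|^2)$. These dominating variables are independent, identically distributed and integrable. By the strong law, the hypothesis of Proposition 2 holds for the real and imaginary parts of each entry. Hence $n\|S_{xy}-B_n\|^2=O(\log\log n)$ a.s.

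In the same way, $n^{-1}\sum_{i\le n}z_ie_i^H$ and $n^{-1}\sum_{i\le n}z_if_i^H$ tend to zero a.s. Together with the strong law, this gives

$$S_{xx}\to W_xPW_x^H+R_e,\qquad S_{yy}\to W_yPW_y^H+R_f,\qquad S_{xy}\to W_xPW_y^H\quad\text{a.s.}$$

The first two limits are positive definite and the third has rank $r$. So $\hat C$ converges to a matrix of rank $r$, and the whitening factors are bounded. The two cases of Appendix C now apply, with this limit as $C$ and with $B_n$ in place of $\Sigma_{xy}$ in (3). ■
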